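# Share Size versus Privacy in Sparse Distributed Matrix Multiplication: The Exact Low-Density Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** A main node outsources the product of two private sparse matrices to $n$ workers. It must decode from any $R$ of them, and any $z$ may collude. Sparse versions of Shamir's scheme keep the shares small but leak information, and their optimality is known only among entrywise encodings with $z=1$. We determine the smallest relative leakage for all $n$, $R$ and $z$ in the following regime. The entries are i.i.d. over a fixed prime field and non-zero with probability $p$. Each share has entropy at most $p^\beta$ per input entry, where $0<\beta<1$. The dimension grows first, and then $p\to0$. We optimize over all one-round, zero-error schemes that encode the two matrices separately and either decode additively or use responses of length sublinear in the input size. The answer is the value of a finite extremal problem on set families. It is zero if $R>4z$ and at least $\beta/4$ otherwise. For $z=1$ and $R=3$, it equals $\min\{\beta(n-1)/n,\,(n-2)/n,\,1/2\}$, where the first term is the leakage of sparse Shamir sharing.

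## I. Introduction

Secret sharing [1] allows a main node to outsource a matrix product to workers that are neither trusted nor guaranteed to respond. With Shamir's scheme, $z$ colluding workers learn nothing and any $2z+1$ responses determine the product. Many refinements reduce the cost of this approach, e.g., [2], [3]. Their shares are uniformly distributed, so a sparse input costs as much to upload and store as a dense one.

Xhemrishi, Bitar and Wachter-Zeh [4] proposed to accept some leakage in exchange for sparse shares, and the case of two shares was optimized in [5]. Egger, Xhemrishi, Wachter-Zeh and Bitar [6] constructed $n$ sparse shares of the form $\mathbf A+\alpha_i\mathbf R$, so that any three responses suffice. They minimized the leakage to one worker over a family of entrywise distributions of $\mathbf R$. They observed that the leakage grows both when four workers are replaced by three and when more stragglers are tolerated, and they left larger thresholds and collusion open. These results are collected in [7]. Other schemes that trade sparsity for privacy appear in [8], and interactive protocols for sparse products appear in [9].

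The trade-offs in [4]–[8] concern particular encodings. They do not say how much of the leakage is forced by the task itself. Cryptography suggests that the distinction matters. A distributed point function [10] shares a vector of weight one using short keys, and information-theoretic constructions exist for three or more servers [11]. Ball, Podolskii and Prior [12] recently obtained keys of quasi-polylogarithmic length. In the other direction, it is known that short information-theoretic keys require an honest majority [11]. We are not aware of an earlier leakage bound for sparse matrix multiplication that covers general encoders and decoders.

In this work, we find the optimal leakage for every number of workers, recovery threshold and coalition size (Theorem 1). We consider i.i.d. inputs of vanishing density over a prime field, and we measure shares by their entropy. The schemes must have zero error, encode the two inputs separately, and have additive decoders or short responses. Within this model, we obtain three consequences.

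- Small shares with vanishing relative leakage exist exactly when the recovery threshold is at least $4z+1$.
- The scheme of [6] is asymptotically optimal down to an explicit share size, and is suboptimal below it.
- As the number of workers grows, the optimal leakage tends to an explicit step function of $R/z$.

The main technical contribution is the converse. It combines the Cauchy–Schwarz method of Babai, Nisan and Szegedy [13], applied along random walks on the shares, with the approximate duality of Ben-Sasson, Lovett and Ron-Zewi [14], [15]. The latter rests on the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [16]. The matching construction combines sparse pads, replicated secret sharing [17] and the method of [12].

## II. Preliminaries

*Notation:* Logarithms are natural unless a base is shown. We write $\mathcal Z$ for the family of $z$-subsets of $[n]=\{1,\dots,n\}$ and call its members *coalitions*. We abbreviate $F_S=(F_i)_{i\in S}$ and $a_{<t}=(a_s)_{s<t}$, and $\mathbf e_x$ denotes a unit vector. A symbol of $\mathbb F_q$ that is non-zero with probability $x$ has entropy at most
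$$\varphi(x)=-x\ln x-(1-x)\ln(1-x)+x\ln(q-1).$$
This function is concave and increases on $[0,1/2]$. It satisfies $\varphi'(x)\le\ln(q/x)$, and $\varphi(x)\sim x\ln(1/x)$ as $x\to0$.

*System Model:* Fix a prime $q$, integers $1\le R,z\le n$, and $0<\beta<1$. The inputs are $\mathbf A\in\mathbb F_q^{k\times\ell}$ and $\mathbf B\in\mathbb F_q^{\ell\times k}$. All entries are independent. Each is zero with probability $1-p$ and is otherwise uniform on $\mathbb F_q^*$. With $K=k\ell$, each input has entropy $K\varphi(p)$. We let $\ell\to\infty$ along an arbitrary sequence $k=k(\ell)\ge1$.

**Definition 1 (Scheme).** A scheme specifies the following for every $\ell$, over finite alphabets.

1. The main node draws a secret seed, independent of the inputs, from a set of size $e^{o(K)}$.
2. It computes shares $F_1,\dots,F_n$ from $\mathbf A$ and the seed, and shares $G_1,\dots,G_n$ from $\mathbf B$ and the seed. The two encoders may use unlimited further randomness, independently of each other.
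3. Worker $i$ returns a function of $(F_i,G_i)$. The seed and any $R$ responses determine $\mathbf{AB}$ with probability one.

We require at least one of the following conditions.

- *Additive decoding:* for each seed and each set of $R$ workers, the decoder outputs a sum of $R$ matrices, each depending on one response.
- *Short responses:* every response has $o(K)$ bits. The decoder is then arbitrary.

The *size* of the scheme is $\max_i\max\{H(F_i),H(G_i)\}/K$.

Some restrictions of this kind are necessary, since otherwise the encoder or the decoder could perform the multiplication itself. The definition covers polynomial codes with any partition of the inputs. The seed allows secret row and column permutations when $\ln k=o(\ell)$ and $\ln\ell=o(k)$.

A share with $O(K)$ entries and expected density $p^\beta$ has entropy at most $p^{\beta-o(1)}K$. Our lower bound is continuous in $\beta$, so it also applies to such sparse shares. In our construction, the shares are short descriptions of matrices. We make no claim about running time.

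*Privacy Measure:* Extending the measure of [6], we define the relative leakage as
$$\bar\varepsilon=\max_{S\in\mathcal Z}\ \frac{\max\{I(\mathbf A;F_S,G_S),\ I(\mathbf B;F_S,G_S)\}}{K\varphi(p)}.$$
Let $\bar\varepsilon_{\rm opt}(p)$ be the infimum of $\liminf_{\ell\to\infty}\bar\varepsilon$ over all schemes whose size is at most $p^\beta$ for large $\ell$.

## III. Motivating Example

Let $z=1$ and $q>n$. Suppose that a segment of $M$ entries of $\mathbf A$ contains one non-zero entry, where $M$ is a square. As in polynomial-based private information retrieval [18], write the segment as $a\mathbf e_x\otimes\mathbf e_y$ with $x,y\in[\sqrt M]$. Send worker $i$ the vectors
$$a\mathbf e_x+\alpha_i\mathbf r_1\qquad\text{and}\qquad\mathbf e_y+\alpha_i\mathbf r_2,$$
where $\mathbf r_1,\mathbf r_2$ are uniform and the $\alpha_i\in\mathbb F_q^*$ are distinct. This share has $2\sqrt M$ symbols and leaks nothing. The tensor product of the two vectors has degree two in $\alpha_i$. If both inputs are encoded in this way, five responses are therefore needed.

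With only three responses, the main node has at least three options.

- It can use the sparse Shamir scheme of [6]. Each non-zero entry is cancelled in one share and lies among decoys in the other $n-1$.
- It can give each column of $\mathbf A$, together with the matching row of $\mathbf B$, to $n-2$ workers in the clear.
- It can hide one input with degree two and reveal the other, exchanging their roles on half of the inner dimension.

Can a more elaborate scheme beat all three options, and is the fifth response necessary? We show that, in the low-density limit of our model, no scheme does better and the fifth response is necessary.

## IV. Optimal Schemes with Stragglers and Collusion

Our construction protects an input at three levels. A coalition learns almost nothing, or sees the input under a sparse pad, or is left unrestricted.

**Definition 2 (Profile).** A *profile* is a pair of families $\mathcal U\subseteq\mathcal V\subseteq\mathcal Z$. Its *cost* is
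$$c(\mathcal U,\mathcal V)=\frac{\beta\,|\mathcal V\setminus\mathcal U|+|\mathcal Z\setminus\mathcal V|}{|\mathcal Z|}.$$
Its *blind sets* are the empty set, the members of $\mathcal V$, and all unions $S\cup S'$ with $S,S'\in\mathcal U$. Two profiles are *compatible* if $|D\cup D'|<R$ for every blind set $D$ of the first and every blind set $D'$ of the second. Define
$$\Lambda=\min\ \tfrac12\big(c(\mathcal U,\mathcal V)+c(\mathcal U',\mathcal V')\big),\tag{1}$$
where the minimum is over compatible pairs.

To reach every $\beta<1$, we need shorter descriptions than those of Section III.

**Lemma 1.** Fix $q$ and $J\ge1$, and let $M=2^d$ be large. There are $s=M^{o(1)}$ and maps $\mathbf T_j:\{0,1\}^s\to\mathbb F_q^{M\times s}$, $j\in[J]$, with the following property. For every $x\in[M]$, one can sample labels $\tau_j\in\{0,1\}^s$ and vectors $\mathbf c_j\in\mathbb F_q^s$ such that
$$\mathbf e_x=\sum_{j=1}^J\mathbf T_j(\tau_j)\,\mathbf c_j,$$
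and the joint law of any $J-1$ labels does not depend on $x$.

The method behind this lemma is due to [12], which treats characteristic two and a prime that grows with $M$. Since we need an arbitrary fixed prime and several labels, we include an adaptation in Appendix A.

**Construction 1.** Fix a profile $(\mathcal U,\mathcal V)$ for $\mathbf A$ and a number $\beta'\in(\beta,1)$. Put $\delta=p^{\beta'}$ and $\kappa=\lceil\ln(1/p)\rceil$, and let $M\in[1/\delta,2/\delta)$ be a power of two. We write $\mathbf A$ as a sum of *pieces*. Each piece is withheld from one blind set and described to all other workers.

1. For every $V\in\mathcal V\setminus\mathcal U$, draw an independent pad $\mathbf N_V$, distributed like $\mathbf A$ but with density $\delta$. The piece $-\mathbf N_V$ is withheld from $V$. Put $\tilde{\mathbf A}=\mathbf A+\sum_V\mathbf N_V$. If $\mathcal U=\emptyset$, send $\tilde{\mathbf A}$ to everyone and stop.
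2. Cut the entries of $\tilde{\mathbf A}$ into segments of length $M$, padding the last with zeros. Move every segment with more than $\kappa$ non-zero entries into a piece $\mathbf O$, which is sent to everyone, and replace that segment by zeros.
3. Write each segment as a sum of exactly $\kappa$ terms $a\mathbf e_x$, allowing $a=0$. Apply Lemma 1 independently to each term, with labels indexed by $S\in\mathcal U$. Split each $a\mathbf c_S$ into uniformly random additive shares $\mathbf c_{S,S'}$, $S'\in\mathcal U$.
4. For $S,S'\in\mathcal U$, the vectors $\mathbf T_S(\tau_S)\mathbf c_{S,S'}$, summed within each segment, form one piece. It is described by the pairs $(\tau_S,\mathbf c_{S,S'})$ and withheld from $S\cup S'$.

Encode $\mathbf B$ in the same way with a compatible profile. Each worker returns all products of a piece of $\mathbf A$ and a piece of $\mathbf B$ that it holds.

Sharing the coefficients separately from the labels follows the four-server construction of [11].

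**Lemma 2.** Construction 1 has a linear decoder. For small $p$ and large $K$, its size is at most $p^\beta$. Up to a term that vanishes as $p\to0$, the ratio $I(\mathbf A;F_S)/H(\mathbf A)$ is at most $0$ for $S\in\mathcal U$, at most $\beta'$ for $S\in\mathcal V\setminus\mathcal U$, and at most $1$ otherwise.

*Proof.* By compatibility, each product of two pieces is missing at fewer than $R$ workers. Any $R$ responses thus contain all these products, and their sum is $\mathbf{AB}$.

The entries of $\tilde{\mathbf A}$ are independent and have density $O(\delta)$. A segment is therefore moved with probability at most $O(1)^\kappa/\kappa!\le p^2$, so $H(\mathbf O)\le K\varphi(p^2)$. The pads and $\tilde{\mathbf A}$ have entropy $O(K\varphi(\delta))$. The descriptions in step 4 have length $\kappa\lceil K/M\rceil M^{o(1)}$. Hence the size is at most $p^{\beta'-o(1)}\le p^\beta$.

A coalition $S_0\in\mathcal U$ receives $(\tau_S,\mathbf c_{S,S'})$ only if both $S$ and $S'$ differ from $S_0$. These labels have a joint law that is independent of $\mathbf A$ and the pads, and these coefficient shares are independent and uniform. The pads are independent of $\mathbf A$. Thus $S_0$ learns at most $H(\mathbf O)$.

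The view of $V\in\mathcal V\setminus\mathcal U$ is a randomized function of $\mathbf A+\mathbf N_V$, and
$$I(\mathbf A;\mathbf A+\mathbf N_V)\le K\big(\varphi(\delta+p)-\varphi(\delta)\big)\le Kp\ln(q/\delta).$$
Dividing both bounds by $K\varphi(p)$ completes the proof. ∎

Our main result is that no scheme in the model does asymptotically better.

**Theorem 1.** For every prime $q$, all $1\le R,z\le n$ and every $0<\beta<1$, the optimal relative leakage over the schemes of Definition 1 satisfies
$$\lim_{p\to0}\bar\varepsilon_{\rm opt}(p)=\Lambda.$$
This value is approached by schemes with no seed, a linear decoder and responses of $O(k^2)$ symbols.

We prove the theorem in Section V. First, we evaluate (1).

**Corollary 1 (Threshold).** If $R>4z$, then $\Lambda=0$. If $R\le4z$, then $\Lambda\ge\beta/4$, with equality when $n=R=4z$.

*Proof.* For $R>4z$, the profile $(\mathcal Z,\mathcal Z)$ is compatible with itself.

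For $R\le4z$, take four coalitions that cover at least $R$ workers, and permute the workers at random. By compatibility, the first two cannot lie in $\mathcal U$ while the last two lie in $\mathcal U'$. A union bound gives $2|\mathcal Z\setminus\mathcal U|+2|\mathcal Z\setminus\mathcal U'|\ge|\mathcal Z|$, and hence $\Lambda\ge\beta/4$.

For $n=R=4z$, take $\mathcal V=\mathcal V'=\mathcal Z$, and let $\mathcal U=\mathcal U'$ consist of the coalitions that avoid worker 1. ∎

For $R>4z$, Construction 1 uses no pads. The view of a coalition then has exactly the same law for all inputs with at most $\kappa$ non-zero entries per segment.

**Corollary 2 (No collusion).** For $z=1$,
$$\Lambda=\begin{cases}\min\left\{\beta\dfrac{n-1}{n},\ \dfrac{n-2}{n},\ \dfrac12\right\},&R=3,\\[2ex]\beta\,\min\left\{\dfrac{n-1}{2n},\ \dfrac{n-3}{n}\right\},&R=4.\end{cases}$$

*Proof.* Let $u,v,u',v'$ be the sizes of the four families. The first cost is $\big(\beta(n-u)+(1-\beta)(n-v)\big)/n$, and the second is analogous.

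Let $R=3$. If $v=0$ or $v'=0$, the best average cost is $1/2$. If $u,u'\le1$, it is $\beta(n-1)/n$. Otherwise, by symmetry, $u\ge2$ and $v'\ge1$. Every member of $\mathcal V'$ must then lie in every pair from $\mathcal U$, so $u=2$ and $v'\le2$. If $u'=2$, all four families are the same pair, and the cost is $(n-2)/n$. If $u'\le1$, the average cost is at least the mean of $\beta(n-1)/n$ and $(n-2)/n$.

Let $R=4$. We may take $v=v'=n$. The only constraint is that no pair from $\mathcal U$ is disjoint from a pair from $\mathcal U'$. Thus either $\min\{u,u'\}\le1$ or $u,u'\le3$. The resulting bounds $n+1$ and $6$ on $u+u'$ are both attained. ∎

We can now compare with [6], for fixed $q>n$. At share density $p^\beta$, the leakage formula in [6, Lemma 3] gives $(1-p_\star)\beta p\ln(1/p)+O(p)$ per entry. Here $p_\star\le1/n$ is the probability of cancelling a non-zero entry in a given share. The best relative leakage of that scheme thus tends to $\beta(n-1)/n$. By Corollary 2, it is asymptotically optimal in our model exactly when
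$$\beta\le\frac{\min\{n-2,\ n/2\}}{n-1}.$$
For example, with $n=5$ and $\beta=0.9$, its limiting leakage is $0.72$. The optimum is $0.5$ for $R=3$, $0.36$ for $R=4$, and $0$ for $R=5$.

**Corollary 3 (Many stragglers).** We have $\Lambda_\infty-3z^2/n\le\Lambda\le\Lambda_\infty$, where $\Lambda_\infty$ is as follows.

| $R/z$ | $(0,1]$ | $(1,2]$ | $(2,3]$ | $(3,4]$ | $>4$ |
|---|---|---|---|---|---|
| $\Lambda_\infty$ | $1$ | $(1+\beta)/2$ | $\min\{\beta,1/2\}$ | $\beta/2$ | $0$ |

*Proof.* Assign levels $0,1,2$ to the profiles $(\emptyset,\emptyset)$, $(\emptyset,\mathcal Z)$, $(\mathcal Z,\mathcal Z)$. Their costs are $1,\beta,0$. Levels $j$ and $j'$ are compatible if $(j+j')z<R$, and minimizing under this constraint gives $\Lambda_\infty$.

Conversely, call a family *rich* if it contains more than a fraction $3z^2/n$ of $\mathcal Z$. Define the level of an arbitrary profile as the number of its two families that are rich. Its cost is at least the cost of its level minus $3z^2/n$. A set of at most $3z$ workers meets at most a fraction $3z^2/n$ of all coalitions. For profiles of levels $j$ and $j'$, we can therefore greedily choose disjoint blind sets of sizes $jz$ and $j'z$. Compatibility forces $(j+j')z<R$. ∎

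## V. Analysis of the Trade-off between Share Size, Privacy and Recovery Threshold

We show that every scheme induces a compatible pair of profiles at most non-zero entries. Assume $\Lambda>0$ and fix $0<\eta<\min\{\Lambda,\beta\}$. The letter $C$ denotes constants that depend only on $q$, $n$ and $\eta$. We fix a small $p$ and a scheme of size at most $p^\beta$, and let $K\to\infty$. Terms $o(K)$ may depend on $p$.

List the entries of $\mathbf A$ and $\mathbf B^{\mathsf T}$ in the same order as vectors $a,b\in\mathbb F_q^K$, so that $\langle a,b\rangle=\operatorname{tr}(\mathbf{AB})$.

Conditioning on the seed increases mutual information by at most $o(K)$ and does not increase entropy. By Markov's inequality, we can fix a seed value under which $H(F_i),H(G_i)\le Cp^\beta K$ for all $i$, and
$$\frac1{|\mathcal Z|}\sum_{S\in\mathcal Z}\big(I(a;F_S)+I(b;G_S)\big)\le2(1+\eta)\bar\varepsilon K\varphi(p)+o(K).\tag{2}$$
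The outcomes $\omega=(a,F_{[n]})$ and $\omega'=(b,G_{[n]})$ are now independent. Denote their laws by $\nu$ and $\nu'$. We use only one property of the decoder:

$(\ast)$ For any $R$ workers, $\langle a,b\rangle$ is determined by messages $m_i(F_i,G_i)$ that jointly take $e^{o(K)}$ values.

With short responses, the messages are the responses. With additive decoding, they are the traces of the summands.

For $S\subseteq[n]$ and $t\in[K]$, define the posterior probabilities
$$\pi_S(t)=\nu(a_t\ne0\mid F_S,a_{<t}),\qquad\pi'_S(t)=\nu'(b_t\ne0\mid G_S,b_{>t}).$$
Note that the two vectors are exposed in opposite orders. With $\ln^+=\max\{\ln,0\}$, put
$$\Gamma(\omega)=\frac1{|\mathcal Z|}\sum_{S\in\mathcal Z}\ \sum_{t:\,a_t\ne0}\ln^+\frac{\pi_S(t)}p,$$
and define $\Gamma'(\omega')$ in the same way.

The entries of $a$ are independent, so $I(a;F_S)=\sum_tI(a_t;F_S,a_{<t})$. The divergence between Bernoulli laws with parameters $\pi$ and $p$ is at least $\pi\ln^+(\pi/p)-\pi$. Data processing therefore gives
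$$\mathbb E\,\Gamma\le\frac1{|\mathcal Z|}\sum_{S\in\mathcal Z}I(a;F_S)+pK.\tag{3}$$

Let $\Omega_0$ be the set of outcomes of positive probability that satisfy
$$\Gamma\le(1+\eta)\mathbb E\,\Gamma,\qquad\sum_i\ln\frac1{\nu(F_i)}\le Cp^\beta K,\qquad|\{t:a_t\ne0\}|\le2pK.$$
For a suitable $C$, Markov's inequality and the law of large numbers show that $\nu(\Omega_0)$ is bounded away from zero. Define $\Omega_0'$ likewise. We call a set of outcomes *large* if its probability is $e^{-o(K)}$.

Put $\rho_\emptyset=p$, put $\rho_S=p^\beta$ for $S\ne\emptyset$, and let $\theta_S=p^{1+\eta}/\rho_S$. On $\Omega_0$, the tuple $F_S$ takes at most $e^{C\rho_SK}$ values. A position $t$ of $a$ is *hidden from* $(S_1,S_2)$ if
$$a_t\ne0\qquad\text{and}\qquad\max\{\pi_{S_1}(t),\pi_{S_2}(t)\}\le\theta_{S_2}.$$
For positions of $b$, we use $\pi'$ in place of $\pi$.

**Proposition 1.** Let $S_1,\dots,S_4\subseteq[n]$ cover at least $R$ workers, and let $\Omega\subseteq\Omega_0$ and $\Omega'\subseteq\Omega_0'$ be large. There are a set $\mathcal T\subseteq[K]$ and large subsets $\tilde\Omega\subseteq\Omega$, $\tilde\Omega'\subseteq\Omega'$ such that, for large $K$:

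1. in every outcome of $\tilde\Omega$, at most $Cp^{1+\eta}K$ positions of $a$ in $\mathcal T$ are hidden from $(S_1,S_2)$;
2. in every outcome of $\tilde\Omega'$, at most $Cp^{1+\eta}K$ positions of $b$ outside $\mathcal T$ are hidden from $(S_3,S_4)$.

The proof uses a random walk $\omega_1,\dots,\omega_{2r}$ on $\Omega$, where $r=\lceil p^{-2}\rceil$. Draw $\omega_1$ from $\nu(\cdot\mid\Omega)$ and put $v_0=F_{S_2}(\omega_1)$. Let $v_j=F_{S_1}(\omega_j)$ for odd $j$, and $v_j=F_{S_2}(\omega_j)$ for even $j$. Draw $\omega_{j+1}$ from $\nu(\cdot\mid\Omega)$, conditioned on the same shares having the value $v_j$. Every $\omega_j$ has law $\nu(\cdot\mid\Omega)$, and $\omega_{\le j}$ and $\omega_{>j}$ are independent given $v_j$.

A *loop* consists of two such walks with the same endpoints $(v_0,v_{2r})$, independent given these endpoints. A tilde marks quantities of the second walk.

**Lemma 3.** Let $f,g_1,g_2$ be complex functions of modulus at most one, and put
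$$\Pi=f(\omega_1)\overline{f(\omega_2)}\cdots f(\omega_{2r-1})\overline{f(\omega_{2r})}.$$
Then
$$\big|\mathbb E[f(\omega)g_1(F_{S_1})g_2(F_{S_2})\mid\Omega]\big|^{4r}\le\mathbb E\big[\Pi\,\overline{\tilde\Pi}\big].$$

*Proof.* Define $(\mathsf Tg)(v)=\mathbb E[f\,g(F_{S_2})\mid F_{S_1}=v,\Omega]$, an operator between the $L^2$ spaces of the two marginals. The absolute value on the left is at most $\|\mathsf Tg_2\|$. Since $\|g_2\|\le1$, the spectral theorem and Jensen's inequality give
$$\|\mathsf Tg_2\|^{2r}\le\big\langle(\mathsf T^*\mathsf T)^rg_2,g_2\big\rangle=\mathbb E\big[g_2(v_0)\,\Pi\,\overline{g_2(v_{2r})}\big]\le\mathbb E\big|\mathbb E[\Pi\mid v_0,v_{2r}]\big|.$$
Squaring and applying the Cauchy–Schwarz inequality proves the claim. ∎

Let $\chi$ be a non-trivial additive character of $\mathbb F_q$. The next lemma is a weighted form of approximate duality [14], [15]. Appendix B derives it from [16].

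**Lemma 4.** Let $\Delta,\Delta'\in\mathbb F_q^K$ be independent, with $|\mathbb E\chi(\langle\Delta,\Delta'\rangle)|\ge e^{-o(K)}$. There is a subspace $W$ such that $\Delta$ lies in some fixed coset of $W$ with probability $e^{-o(K)}$, and $\Delta'$ lies in some fixed coset of $W^\perp$ with probability $e^{-o(K)}$.

The last lemma says that a short list of guesses contains few non-zero positions of small posterior probability.

**Lemma 5.** Let $(\omega,U)$ have a joint law $Q$, and let each event $E_t$ be determined by $(U,a_{<t})$. Let $N_E$ count the events that occur. Let $N$ count those for which also $a_t\ne0$ and $\pi_S(t)\le\theta$. Then
$$\mathbb E_QN\le2\theta\,\mathbb E_QN_E+D_{\rm KL}(Q_\omega\|\nu)+I_Q(\omega;U\mid F_S).$$

*Proof.* Let $Q^*$ draw $\omega$ from $\nu$, and then $U$ from $Q(\cdot\mid F_S)$, chosen arbitrarily where undefined. Under $Q^*$, the probability of $a_t\ne0$ given $(U,F_S,a_{<t})$ is $\pi_S(t)$. Since $1+(e-1)\theta\le e^{2\theta}$, exposing the entries in order gives $\mathbb E_{Q^*}e^{N-2\theta N_E}\le1$. The Donsker–Varadhan inequality then gives
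$$\mathbb E_Q[N-2\theta N_E]\le D_{\rm KL}(Q\|Q^*).$$
By the chain rule, this divergence is the sum of the last two terms in the claim. ∎

*Proof of Proposition 1.*

*Step 1: Correlation of two loops.* Draw $\omega$ and $\omega'$ independently, conditioned on $\Omega$ and $\Omega'$. Choose $R$ workers in $S_1\cup\dots\cup S_4$, and assign each to one of the sets containing it. By $(\ast)$, some tuple of their messages has probability $e^{-o(K)}$ and fixes $\langle a,b\rangle$. Its indicator factors into four zero-one functions, so
$$\big|\mathbb E\,\chi(\langle a,b\rangle)\,g_1(F_{S_1},\omega')\,g_2(F_{S_2},\omega')\,g_3(\omega,G_{S_3})\,g_4(\omega,G_{S_4})\big|\ge e^{-o(K)}.$$

For a loop on $\Omega$, put
$$Z_j=\sum_{i\le j}(-1)^{i+1}a(\omega_i),\qquad\Delta=Z_{2r}-\tilde Z_{2r}.$$
For each fixed $\omega'$, apply Lemma 3 with $f=\chi(\langle a,b\rangle)g_3g_4$. Averaging and using Jensen's inequality yields
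$$\mathbb E\,\chi(\langle\Delta,b\rangle)\,\hat g_3(G_{S_3})\,\hat g_4(G_{S_4})\ge e^{-o(K)},$$
where $\hat g_3$ and $\hat g_4$ are zero-one functions that depend on the loop.

Now fix the loop and apply Lemma 3 on $\Omega'$, with $(S_3,S_4)$ in place of $(S_1,S_2)$. Averaging again gives $\mathbb E\chi(\langle\Delta,\Delta'\rangle)\ge e^{-o(K)}$, where $\Delta'$ comes from an independent loop on $\Omega'$. Let $W$ be the subspace given by Lemma 4.

*Step 2: Choice of $\mathcal T$.* Let $\mathcal T$ be the set of positions that are not the first non-zero position of any vector of $W$. For $t\in\mathcal T$, coordinate $t$ is a linear function of the earlier coordinates on $W$. Hence some form
$$L_t(x)=x_t+\sum_{s<t}\lambda_{ts}x_s$$
vanishes on $W$. For $t\notin\mathcal T$, a vector of $W$ that starts at $t$ gives a form $x_t+\sum_{s>t}\lambda'_{ts}x_s$ that vanishes on $W^\perp$. The two claims are thus symmetric under reversal of the order, and we prove the first.

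*Step 3: Conditioning the walk.* Let $L=(L_t)_{t\in\mathcal T}$. The vector $L\Delta$ takes some fixed value with probability $e^{-o(K)}$. Let $y(v_0,v_{2r})$ be the most likely value of $LZ_{2r}$ given the endpoints. The two walks are conditionally independent, so the event $LZ_{2r}=y(v_0,v_{2r})$ also has probability $e^{-o(K)}$.

Let $P$ be the law of one walk, and let $Q$ be $P$ conditioned on this event. For every $j$,
$$Q_{\omega_j}\le e^{o(K)}\nu,\qquad I_Q(\omega_{\le j};\omega_{>j}\mid v_j)\le D_{\rm KL}(Q\|P)=o(K).\tag{4}$$
The second bound holds because conditional mutual information is the least divergence to a law with the corresponding conditional independence, and $P$ is such a law.

Write $\rho=\rho_{S_2}$ and $\theta=\theta_{S_2}$. By the chain rule,
$$\sum_{j=1}^{2r}I_Q(v_0;\omega_j\mid v_j,\omega_{>j})\le H_Q(v_0)\le C\rho K.$$
Fix an even $j$ whose term is at most $C\rho K/r$. From now on, write $a=a(\omega_j)$, $X=LZ_{j-1}$ and $Y=LZ_j$. Then
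$$X-Y=La.\tag{5}$$

The vector $X$ is a function of $\omega_{<j}$, and $Y$ is a function of $\omega_{\le j}$. Under $Q$, we also have
$$Y=y(v_0,v_{2r})-L(Z_{2r}-Z_j),$$
which is a function of $(v_0,v_j,\omega_{>j})$. By (4), it follows that $H_Q(Y\mid v_0,v_j)=o(K)$. Since $v_0$ and $v_j$ are values of $F_{S_2}$, we obtain
$$H_Q(Y)\le C\rho K.\tag{6}$$
From (4) and the choice of $j$, we also obtain
$$I_Q(\omega_j;X\mid v_{j-1})=o(K),\qquad I_Q(\omega_j;Y\mid v_j)\le Cp^2K+o(K).\tag{7}$$

*Step 4: Guessing the non-zero positions.* For $t\in\mathcal T$, let $\hat Y_t$ be the most likely value of $Y_t$ under $Q$ given $Y_{<t}$. Define
$$E'_t=\{Y_t\ne\hat Y_t\},\qquad E_t=\Big\{X_t-\hat Y_t-\sum_{s<t}\lambda_{ts}a_s\ne0\Big\}.$$
The event $E'_t$ is determined by $Y$. By (5) and the triangular form of $L$, the pair $(X,a_{<t})$ determines $Y_{<t}$, and hence $E_t$.

If $E'_t$ does not occur, then $E_t$ occurs exactly when $a_t\ne0$. The two families of events therefore cover all non-zero positions in $\mathcal T$, and $N_E\le2pK+N_{E'}$. The error probability of a most likely guess is at most the conditional entropy in nats. Thus (6) gives $\mathbb E_QN_{E'}\le H_Q(Y)\le C\rho K$.

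Apply Lemma 5 to $\omega_j$, first with $(U,S)=(X,S_1)$ and the events $E_t$, and then with $(U,S)=(Y,S_2)$ and the events $E'_t$. By (4) and (7), the expected number of positions in $\mathcal T$ hidden from $(S_1,S_2)$ is at most
$$C\theta\rho K+Cp^2K+o(K)\le Cp^{1+\eta}K.$$
Let $\tilde\Omega$ consist of the outcomes in $\Omega$ for which this number is at most twice the bound. It has $Q_{\omega_j}$-probability at least $1/2$, so it is large by (4). ∎

*Proof of Theorem 1.*

*Upper bound.* Take an optimal pair in (1), and split the inner dimension into $2\cdot n!$ nearly equal parts. Apply Construction 1 independently to the parts. Use every permutation of the workers, with both assignments of the two profiles to the inputs. By Lemma 2, the relative leakage of either input to any coalition is at most $\Lambda+\beta'-\beta+o(1)$. Let $p\to0$ and then $\beta'\to\beta$.

*Lower bound.* There is nothing to prove if $\Lambda=0$. Otherwise, start from $\Omega_0$ and $\Omega_0'$. Apply Proposition 1 successively to every quadruple from $\mathcal Z\cup\{\emptyset\}$ that covers at least $R$ workers. Its conclusions persist in subsets, so we obtain large sets $\Omega$ and $\Omega'$ on which they all hold. The sets $\mathcal T$ from these applications cut $[K]$ into at most $C$ cells.

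By Hoeffding's inequality, the probability that some cell $\mathcal C$ contains fewer than $p|\mathcal C|-p^2K$ non-zero positions is at most $Ce^{-2p^4K}$. Since $\Omega$ and $\Omega'$ are large, we can fix $\omega\in\Omega$ and $\omega'\in\Omega'$ for which this happens in no cell.

Discard the positions of $a$ and of $b$ that were counted in any application of Proposition 1. From the remaining non-zero positions, we can form $(1-Cp^\eta)pK$ pairs $(t,t')$ such that $t$ is a position of $a$, $t'$ is a position of $b$, and both lie in the same cell. No position of either vector is used twice.

For such a pair, define
$$\mathcal U=\{S\in\mathcal Z:\pi_S(t)\le p^{1-\beta+\eta}\},\qquad\mathcal V=\{S\in\mathcal Z:\pi_S(t)\le p^\eta\},$$
and define $(\mathcal U',\mathcal V')$ from $\pi'_S(t')$.

These profiles are compatible. Indeed, every blind set of the first is a union $S_1\cup S_2$ such that $t$ is hidden from $(S_1,S_2)$. Here the pair is $(\emptyset,\emptyset)$, or $(S,\emptyset)$ with $S\in\mathcal V$, or a pair from $\mathcal U$. The same holds for $t'$. If two blind sets covered $R$ workers, they would give one of our quadruples. The positions $t$ and $t'$ lie on the same side of its set $\mathcal T$, so one of them would have been discarded.

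A coalition outside $\mathcal V$ has $\ln(\pi_S(t)/p)\ge(1-\eta)\ln(1/p)$. A coalition in $\mathcal V\setminus\mathcal U$ has $\ln(\pi_S(t)/p)\ge(\beta-\eta)\ln(1/p)$. By (1), each pair thus contributes at least $2(\Lambda-\eta)\ln(1/p)$ to $\Gamma(\omega)+\Gamma'(\omega')$. Combining this with (2), (3) and the definitions of $\Omega_0$ and $\Omega_0'$ gives
$$(\Lambda-\eta)(1-Cp^\eta)\,pK\ln(1/p)\le(1+\eta)^2\big(\bar\varepsilon K\varphi(p)+pK\big)+o(K).$$
Divide by $K\varphi(p)$ and let $K\to\infty$. The resulting bound does not depend on the scheme. Letting $p\to0$ and then $\eta\to0$ gives $\liminf_{p\to0}\bar\varepsilon_{\rm opt}(p)\ge\Lambda$. ∎

## VI. Conclusion

For the schemes of Definition 1 and i.i.d. inputs of vanishing density over a prime field, we determined how the optimal leakage depends on share size, stragglers and collusion. The conflict between small shares and privacy observed in [6] is unavoidable up to recovery threshold $4z$ and disappears above it.

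The result is asymptotic, and the constants in Construction 1 are far too large for practical use. It does not give the optimum at a fixed density such as $p=0.05$, and it does not address the workers' running time. The converse also uses exact decoding. Extending it to schemes with a small error probability remains open.

## Appendix

### A. Proof of Lemma 1

For $J=1$, take $\tau_1=x$. For $J=2$, we follow the strategy of [12]: mask the index, and then use masked copies of hidden bits to lower the degree in the masked index, stage by stage. We identify $[M]$ with $\{0,1\}^d$, and functions on a Boolean cube with multilinear polynomials. We write $u^I=\prod_{i\in I}u_i$.

Put $g=\lceil16\ln d\rceil$ and $m=d^{g+1}$. Let $\mathbb K$ be the smallest extension of $\mathbb F_q$ with more than $2m$ elements. Choose a multiple $h=O(\log^2d)$ of four such that $2^{h/6}>m\log_2|\mathbb K|$.

*Claim.* There are functions $w:\{0,1\}^h\to\mathbb K^*$ and $\mu:\{0,1\}^h\to\mathbb K$ such that the coefficient of $u^{[h]}$ in $\mu$ is one, and $\deg(\mu w^j)\le3h/4$ for $1\le j\le m$.

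To prove this, let $\mathcal L$ be the space of functions of degree at most $h/4$. Its dimension is at most $2^{5h/6}$. Choose $w$ uniformly. For fixed $f_1,\dots,f_m\in\mathcal L$, the identity $\sum_jf_jw^j=1$ allows at most $m$ values of $w$ at each point. It therefore holds with probability at most $2^{-2^h}$. There are fewer than $2^{2^h}$ such tuples, so some $w$ satisfies $1\notin\sum_{j=1}^mw^j\mathcal L$.

Take a linear functional that vanishes on this sum and maps $1$ to $1$. Write it as $f\mapsto\sum_u(-1)^{h-|u|}\mu(u)f(u)$. The coefficient of $u^I$ in any function $f$ is
$$\sum_u(-1)^{|I|-|u|}f(u)\prod_{i\notin I}(1-u_i),$$
and the product belongs to $\mathcal L$ when $|I|\ge3h/4$. The claim follows.

*The stages.* Draw a uniform $\alpha\in\{0,1\}^d$ and put $u=x\oplus\alpha$. After stage $i$, we maintain an identity
$$\mathbf e_x=\Psi(\tau)+\sum_{|I|\le s_i}u^IP_I(\gamma),\qquad s_i=\max\{h,(15/16)^id\}.\tag{8}$$
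Here $\tau$ is a uniformly distributed list that contains $u$, and $\gamma$ is a list of bits whose law does not depend on $x$. The maps $\Psi$ and $P_I$ are fixed and take values in $\mathbb K^M$. Each $P_I$ is a polynomial of degree at most $d^{i+1}$. Initially, we take $\tau=u$, $\gamma=\alpha$ and $\Psi=0$, and expand $\mathbf e_{u\oplus\alpha}$.

In stage $i+1$, draw a fresh uniform $\xi_{B,j}\in\mathbb K$ for each $h$-set $B\subseteq[d]$ and each current bit $\gamma_j$. Append the words
$$y_{B,j}=\gamma_j+w(u_B)\,\xi_{B,j}$$
to $\tau$. Since $w$ never vanishes, $\tau$ remains uniform. Append to $\gamma$ the binary digits of the $\mathbb F_q$-coordinates of all $\xi_{B,j}$. Each $\xi_{B,j}$ is linear in these new bits.

Consider a term $u^IP_I(\gamma)$ with $|I|>s_{i+1}$. Partition $I$ into $b=\lfloor|I|/h\rfloor$ blocks $B_1,\dots,B_b$ of size $h$ and a remainder $I_0$. Then $bh\ge|I|/2$. Let $\operatorname{Maj}$ be the multilinear polynomial of the majority function on $b$ bits, with ties broken arbitrarily. The expression
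$$u^{I_0}\prod_{l=1}^b\mu(u_{B_l})\cdot P_I\Big(\big(\operatorname{Maj}(y_{B_1,j},\dots,y_{B_b,j})\big)_j\Big)\tag{9}$$
depends only on $\tau$.

Expand its last factor in the noise variables $y_{B_l,j}-\gamma_j$. If the noise vanishes in more than half of the blocks, each majority polynomial equals $\gamma_j$ identically in the remaining noise variables. Hence the constant term is $P_I(\gamma)$. Every other monomial whose coefficient is non-zero for some Boolean $\gamma$ involves at least $b/2$ blocks. Since $\operatorname{Maj}$ is multilinear, such a monomial has degree at most $\deg P_I\le m$ in each block.

Now substitute $w(u_{B_l})\xi_{B_l,j}$ for the noise. By the claim, each non-constant monomial contributes to (9) a term whose degree in $u$ is at most
$$|I|-\frac b2\cdot\frac h4\le\frac{15}{16}|I|\le s_{i+1}.$$
Its degree in the old and new bits is at most $b\deg P_I\le d^{i+2}$. The constant term contributes $P_I(\gamma)$ times the sum of $u^I$ and a combination of its proper submonomials.

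Add (9) to $\Psi$ and subtract its expansion from the sum in (8). Process the sets $I$ with $|I|>s_{i+1}$ in order of decreasing size. The coefficients still to be processed remain polynomials of degree at most $d^{i+1}$ in the old bits. This establishes (8) for stage $i+1$.

After $g$ stages, $s_g=h$. Each stage multiplies the number of bits by $O(d^h\log|\mathbb K|)$, so $\tau$ and $\gamma$ have $2^{O(\log^4d)}$ bits. Apply to (8) an $\mathbb F_q$-linear map $\mathbb K\to\mathbb F_q$ that fixes $\mathbb F_q$. This proves the case $J=2$, with labels $\tau$ and $\gamma$, and coefficient vectors $1$ and $(u^I)_{|I|\le h}$, padded to a common length.

*More labels.* Given a decomposition with $J$ labels, apply the case $J=2$ to the index $\tau_J$, using fresh randomness:
$$\mathbf e_{\tau_J}=\mathbf T'_1(\tau'_1)\mathbf c'_1+\mathbf T'_2(\tau'_2)\mathbf c'_2.$$
Substitute this into $\mathbf T_J(\tau_J)\mathbf c_J=\sum_\tau\mathbf e_{\tau_J}(\tau)\,\mathbf T_J(\tau)\mathbf c_J$. For $i=1,2$, the resulting term is a linear function of $\mathbf c'_i\otimes\mathbf c_J$ that is determined by $\tau'_i$.

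If an old label is omitted, the remaining labels are a randomized function of $J-1$ old labels. If a new label is omitted, the other new label is independent of all old labels, and only $\tau_1,\dots,\tau_{J-1}$ remain. In both cases, the joint law does not depend on $x$.

Finally, bounds of the form $2^{(\log d)^{O(1)}}$ are preserved under a fixed number of products and compositions. Thus $s=2^{o(d)}=M^{o(1)}$. ∎

### B. Proof of Lemma 4

We use two results, in which $c$ depends only on $q$.

- *Balog–Szemerédi–Gowers* [19]. If $x_1-x_2=x_3-x_4$ has at least $|\mathcal X|^3/L$ solutions in $\mathcal X\subseteq\mathbb F_q^K$, then some $\mathcal X'\subseteq\mathcal X$ satisfies $|\mathcal X'|\ge(2L)^{-c}|\mathcal X|$ and $|\mathcal X'+\mathcal X'|\le(2L)^c|\mathcal X'|$.
- *Polynomial Freiman–Ruzsa* [16]. If $|\mathcal X'+\mathcal X'|\le L|\mathcal X'|$, then $\mathcal X'$ is covered by at most $(2L)^c$ cosets of a subspace of size at most $|\mathcal X'|$.

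The iteration below follows [14], [15]. We write $\gtrsim$ for an inequality that holds up to a factor $e^{o(K)}$.

Put $f(x)=\mathbb E\chi(\langle x,\Delta'\rangle)$, so that $\delta:=\mathbb E|f(\Delta)|\gtrsim1$. Discard the points with $|f(x)|<\delta/2$ or $\Pr[\Delta=x]<\delta q^{-K}/4$. The remaining points have mass at least $\delta/4$ and fall into $O(K)$ dyadic probability classes. The heaviest class $\mathcal X_0$ satisfies
$$|f(x)|\gtrsim1\quad\text{and}\quad\Pr[\Delta=x]\gtrsim1/|\mathcal X_0|\qquad(x\in\mathcal X_0).$$

Given $\mathcal X_i$, let $x,x'$ be independent and uniform on it. Choose phases $\sigma_x$ with $\sigma_xf(x)=|f(x)|$. By the Cauchy–Schwarz inequality,
$$\big(\mathbb E|f(x)|\big)^2\le\mathbb E_{\Delta'}\big|\mathbb E_x\sigma_x\chi(\langle x,\Delta'\rangle)\big|^2\le\mathbb E|f(x-x')|.$$
The same selection, applied to $x-x'$, thus gives a set $\mathcal X_{i+1}$ with
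$$|f(y)|\gtrsim1\quad\text{and}\quad\Pr[x-x'=y]\gtrsim1/|\mathcal X_{i+1}|\qquad(y\in\mathcal X_{i+1}).\tag{10}$$

Fix an integer $m$. Some $i<m$ satisfies $|\mathcal X_{i+1}|\le q^{K/m}|\mathcal X_i|$. By (10), the equation $x_1-x_2=x_3-x_4$ has $\gtrsim q^{-K/m}|\mathcal X_i|^3$ solutions in $\mathcal X_i$. The two cited results give a subspace $W$ with $|W|\le|\mathcal X_i|$ and a coset $W+u$ that contains a fraction $\zeta\gtrsim q^{-c'K/m}$ of $\mathcal X_i$. Here $c'$ depends only on $q$.

If a coset of $W$ contains a fraction $\gtrsim\zeta$ of $\mathcal X_{j+1}$, then (10) and fixing $x'$ show that some coset contains a fraction $\gtrsim\zeta$ of $\mathcal X_j$. Descending to $\mathcal X_0$, we find a coset of $W$ that contains $\Delta$ with probability $\gtrsim\zeta$.

Since $|W|\le|\mathcal X_i|$, the set $\mathcal X_i$ also fills a fraction at least $\zeta$ of $W+u$. With $\Delta''$ an independent copy of $\Delta'$, orthogonality of characters gives
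$$\zeta\lesssim\mathbb E_{x\in W+u}|f(x)|^2\le\Pr[\Delta'-\Delta''\in W^\perp]\le\max_{u'}\Pr[\Delta'\in W^\perp+u'].$$
These bounds hold for every fixed $m$. Letting $m$ grow sufficiently slowly with $K$ proves the lemma. ∎
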